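# Unique Ergodicity and Mixing of Finite-Averaging AIMD for Multiple Resources without Synchronisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-resource additive-increase multiplicative-decrease (AIMD) algorithm, agents receive one bit whenever a resource is full. They back off with probabilities that depend on their recent average allocations of all resources. Each resource produces its capacity events on its own clock. It has remained open whether the long-run behaviour of this algorithm is independent of its initial state: the original contraction argument was found to be erroneous, and its correction makes the resources wait for one another. We analyse the unmodified algorithm. We prove that it has a unique invariant measure and converges to it from every initial state at a stretched-exponential rate. The ergodic property, concentration of time averages and a central limit theorem follow. These results hold for almost all AIMD parameters with any window, and for all parameters with a sufficiently long window. They also hold for any common rational decrease factor and any window when there are sufficiently many agents.

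## 1 Introduction

In many sharing systems a large number of agents compete for several divisible resources, and the value of one resource to an agent depends on how much of the others it holds. Randomised algorithms can allocate such resources with very little communication. To be usable, their long-run statistics must not depend on how they were started. Otherwise a simulation does not predict a deployment, and no level of service can be promised [14].

The AIMD algorithm [6, 8] alternates between two phases. Demands grow linearly until a resource is full. A *capacity event* is then broadcast, and each agent decides at random whether to cut its demand by a fixed factor. Wirth et al. [19] let the back-off probabilities depend on average allocations in order to minimise a social cost. For one resource they proved unique ergodicity when the average is taken over a finite window. The algorithm was extended to several resources in [2], and averaging over the whole past is studied in [3].

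Alam, Wirth, Yu and Shorten [1] stated unique ergodicity for several resources and a finite window, using the theory of average contraction [4, 11]. Ferraro et al. [14], who include those four authors, later reported that this contraction analysis is erroneous. They treated a modified algorithm, in which a resource is frozen after a fixed number of events until the other resource has caught up. To our knowledge, no proof is known for the original algorithm.

The difficulty is that the state must include the offsets between the clocks of the resources. These offsets are not contracted. They also determine the order of events, so the transition probabilities are discontinuous in them. Uniqueness is delicate for chains with such neutral directions. It holds for certain place-dependent random walks on tori [7, 17], but it can fail even when the probabilities are positive and analytic [9].

Our contribution is to prove unique ergodicity and mixing for the original algorithm (Theorem 1). We allow any number of resources and any Lipschitz back-off probabilities bounded away from 0 and 1. The theorem applies in each of three regimes:

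- all AIMD parameters, with every sufficiently long window;
- identical AIMD parameters with a rational decrease factor, with every window, once the number of agents exceeds an explicit threshold;
- almost all AIMD parameters, with every window and any number of agents $n\ge2$.

In the model of [1] with rational decrease factors, this leaves out only finitely many pairs of network size and window length.

The proof shows that the agents' coin tosses smooth the law of the clock offsets at every small scale. It uses the idea of oscillatory cancellation due to Dolgopyat [10], which was applied to discontinuous skew products in [5, 12]. In those works the neutral coordinate does not act back on the rest of the system. Here it does, and we handle this by a randomly rounded copy of the chain and by non-concentration estimates. We also borrow the ideas of asymptotic coupling [15] and of measuring matrix products with a non-archimedean absolute value [18].

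## 2 Problem formulation

There are $n\ge2$ agents and $m\ge2$ resources. Each capacity is normalised to 1. The window length is an integer $T\ge1$.

### 2.1 Notation and assumptions

Write $\underline n=\{1,\dots,n\}$, let $\mathbf e$ be a vector of ones, and let $\mathbf e_j$ be a canonical basis vector. The 1-norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. A tuple of vectors in $\mathbb R^n$ is given the maximum of their 1-norms. Put
$$\Sigma=\{x\in\mathbb R^n_+:\mathbf e^\top x=1\},\qquad V=\{v\in\mathbb R^n:\mathbf e^\top v=0\},\qquad H=\{\theta\in\mathbb R^m:\mathbf e^\top\theta=0\}.$$
Let $\bar x^j\in\Sigma$ be the average allocation of resource $j$ over its last $T$ capacity events. Agent $i$ backs off from resource $j$ with probability $\lambda^j_i(\bar x^1,\dots,\bar x^m)$.

**Assumption 1 (Back-off probabilities).** There are $\lambda_*>0$ and $\Lambda<\infty$ such that every $\lambda_i^j$ is a $\Lambda$-Lipschitz map from $\Sigma^m$ to $[\lambda_*,1-\lambda_*]$.

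The motivating choice [1, 2] is $\lambda_i^j=\Gamma^j\nabla_jf_i(\bar x_i^1,\dots,\bar x_i^m)/\bar x_i^j$, where $f_i$ is a private cost and $\Gamma^j$ is a normalising constant. We do not use this form.

Our goals are to show that

1. the system has exactly one invariant law and approaches it at a rate that is uniform over initial states;
2. time averages converge almost surely to limits that do not depend on the initial state.

Some upper restriction on the probabilities is needed. Suppose that all $\lambda_i^j$ equal 1, and that two identical resources start on their periodic orbits. Then the offset between their clocks never changes, and there is a continuum of invariant laws.

## 3 Multi-resource allocation algorithm

Between capacity events, agent $i$ increases its demand for resource $j$ at rate $\alpha^j_i>0$. When the demands for resource $j$ sum to 1, the allocation is recorded and $\bar x^j$ is updated. Each agent $i$ then independently multiplies its demand by $\beta_i^j\in(0,1)$ with probability $\lambda_i^j$. The other resources are not interrupted. As in [1, 3], an event at which nobody backs off is repeated immediately. Simultaneous events are processed in increasing order of $j$.

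We omit $j$ when one resource is discussed, and put $a=\alpha/\mathbf e^\top\alpha$. A resource is *homogeneous* if $\alpha_i$ and $\beta_i$ do not depend on $i$, as in [1]. Its *parameter* is $\omega=\beta_1$ in that case, and $\omega=(a_1,\dots,a_{n-1},\beta_1,\dots,\beta_n)$ otherwise.

An integer polynomial has *size $r$* if its degree is at most $r$ and the absolute values of its coefficients sum to at most $2^r$.

**Definition 1 (Generic resource).** A resource is generic if there is $C$ such that $|Q(\omega)|\ge\exp(-Cr^C)$ for all $r\ge1$ and all non-zero integer polynomials $Q$ of size $r$.

Almost every parameter is generic, in the homogeneous family as well as in the general one. To see this, let $\omega\in(0,1)^h$ and $0<\epsilon<1$. Factoring $Q$ in its last variable and using induction on its leading coefficient shows that $\{|Q|<\epsilon^{hr}\}$ has measure at most $2hr\epsilon$. There are $\exp(O(r^{h+1}))$ polynomials of size $r$. Take $\epsilon=\exp(-r^{h+2})$, apply the Borel–Cantelli lemma, and discard the zeros of all non-zero integer polynomials.

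**Assumption 2 (Parameter regimes).** Each resource satisfies at least one of the following conditions.

**(A)** $T\ge T_0$. The threshold $T_0$ is given by Lemma 4 and depends only on $n,m,\lambda_*,\Lambda$ and the numbers $\alpha_i^j,\beta_i^j$.

**(B)** The resource is homogeneous, its decrease factor is rational with reduced denominator $b$, and $4nb(1-\lambda_*)^n<\lambda_*$.

**(C)** The resource is generic.

For example, with decrease factor $1/2$ and $\lambda_*=0.1$, condition (B) holds for all $n\ge84$. The null set excluded in (C) does not depend on $T$ or on the back-off probabilities.

## 4 AIMD matrices and clocks for multiple resources

For $B\subseteq\underline n$ let $D_B=\operatorname{diag}(d_1,\dots,d_n)$, where $d_i=\beta_i$ for $i\in B$ and $d_i=1$ otherwise. Suppose that the agents in $B$ back off from an allocation $x\in\Sigma$. The next event of this resource occurs after time $\tau_B(x)$ and has allocation $A_Bx$, where
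$$\tau_B(x)=\frac{\mathbf e^\top(I-D_B)x}{\mathbf e^\top\alpha},\qquad A_B=D_B+a\,\mathbf e^\top(I-D_B).$$
The matrix $A_B$ is non-negative and column stochastic, and $\det A_B=\det D_B\sum_ia_i/d_i>0$.

Write $F=\underline n$ for the full back-off. The matrix $A_F$ is positive, so it has a unique fixed point $x^F\in\Sigma$, which is positive. Moreover, there are $q_0,q\in(0,1)$ such that, for all resources,
$$q_0\|v\|\le\|A_Bv\|\le\|v\|,\qquad \|A_Fv\|\le q\|v\|\qquad(v\in V).\tag{1}$$
Let $\tau_{\min}>0$ and $\tau_{\max}$ be the extreme values of $\tau_F^j(x)$ over all $j$ and all $x\in\Sigma$.

Put $\phi(x)=\sum_ix_i/(1-\beta_i)$ and $\Psi=1/\phi(\alpha)$. Applying $\phi$ to $A_Bx-x=\tau_B(x)\alpha-(I-D_B)x$ gives
$$\tau_B(x)=\Psi\Big(\sum_{i\in B}x_i+\phi(A_Bx-x)\Big)\qquad(x\in\mathbb R^n).\tag{2}$$

We now define the state. Let $t^j$ and $x^j$ be the time and the allocation of the *next* event of resource $j$. Let $y_1^j,\dots,y_T^j$ be its last $T$ recorded allocations, most recent first. Put $\xi^j=(x^j,y_1^j,\dots,y^j_T)$, and let $\theta$ be the orthogonal projection of $(t^1,\dots,t^m)$ onto $H$. Once every resource has had $T$ events, $z=(\xi,\theta)$ lies in
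$$\mathcal Z=\Xi\times\Theta,\qquad \Xi=(\Sigma^{T+1})^m,\qquad\Theta=\{\theta\in H:\max_j\theta^j-\min_j\theta^j\le\tau_{\max}\}.$$
Define
$$\operatorname{dist}(z,z')=\|\xi-\xi'\|+|\theta-\theta'|,\qquad \operatorname{gap}(z)=\min_{j\ne l}|\theta^j-\theta^l|.$$

A *letter* is a pair $(j,B)$. It acts on $\Xi\times H$ by the affine map
$$\xi^j\mapsto(A^j_Bx^j,x^j,y_1^j,\dots,y_{T-1}^j),\qquad \theta\mapsto\theta+\tau^j_B(x^j)(\mathbf e_j-\mathbf e/m),$$
which leaves the other $\xi^l$ unchanged. A *word* $w$ is a finite sequence of letters, and $g_w$ is the map obtained by applying them in order.

The algorithm is the following Markov chain $Z(k)=(\xi(k),\theta(k))$ on $\mathcal Z$, where $k$ counts the events of all resources. In state $z$, let $j=J(z)$ be the first index minimising $\theta^j$. The letter $(j,B)$ is applied with probability
$$p^j_B(\xi)=\prod_{i\in B}\lambda_i^j\prod_{i\notin B}(1-\lambda_i^j)\ \ge\ p_*:=\lambda_*^n,$$
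where the averages are evaluated after $x^j$ has been recorded. Each $p_B^j$ is Lipschitz, but $J$ is discontinuous. We write $P$ for the transition operator and $\mathbb P_z$ for the law of the chain started at $z$.

## 5 Convergence analysis

Assumption 1 is in force throughout. The positive constants $c,C$ may change from line to line. They depend on the system, including $T$ unless we say otherwise, but never on the initial state.

We often use the following observation. Any rule that prescribes the back-off sets as a function of the past is obeyed for $L$ steps with conditional probability at least $p_*^L$.

### 5.1 Contraction and clock offsets

**Lemma 1 (Contraction of allocations).**

(i) There is $L_0$ such that any $L_0$ consecutive steps with $B=F$ involve every resource. Except with probability $Ce^{-ck}$, every resource has at least $ck$ full back-offs among the first $k$ steps. These constants do not depend on $T$.

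(ii) When one letter is applied to two points, their $\xi$-distance does not increase, and their $\theta$-difference changes by at most $C$ times their $\xi$-distance. On the event in (i), the first $k$ letters multiply $\xi$-distances by at most $Ce^{-ck}$.

*Proof.* While one resource waits, each other resource can make at most $1+\tau_{\max}/\tau_{\min}$ full back-offs. This gives $L_0$. Each block of $L_0$ steps consists of full back-offs with conditional probability at least $p_*^{L_0}$, so a Chernoff bound completes (i). Part (ii) follows from (1) and the linearity of $\tau_B$. On the event in (i), every stored allocation has undergone at least $ck-T$ full back-offs. ∎

**Lemma 2 (Comparison of words).** Let a second process choose its letters by the transition rule evaluated at states of $\mathcal Z$ that are functions of its previous letters. Suppose that after it has produced a word $w$ of length less than $K$, its state is always within $\epsilon$ of $g_wz$. Then the total variation distance between its first $K$ letters and those of the chain started at $z$ is at most
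$$CK\epsilon+\mathbb P_z\Big(\min_{k<K}\operatorname{gap}(Z(k))\le2\epsilon\Big).$$

*Proof.* Couple the letters maximally, one step at a time. If they have agreed so far and $\operatorname{gap}(Z(k))>2\epsilon$, both processes select the same resource. Their back-off sets then differ with probability at most $C\epsilon$. ∎

The *shadow* $\hat Z$ of a point $z'$ is obtained by applying the letters of $Z$ to $z'$. For $R\in H$ put
$$v^j(k)=R_j\Psi^j\big(\hat x^j(k)-x^j(k)\big),\qquad Y(k)=\langle R,\hat\theta(k)-\theta(k)\rangle-\Phi(v(k)),\tag{3}$$
where $\Phi(v)=\sum_j\phi^j(v^j)$. By (2), the letter $(j,B)$ acts on these variables by
$$Y\mapsto Y+\sum_{i\in B}v_i^j,\qquad v^j\mapsto A_B^jv^j.\tag{4}$$

**Lemma 3 (Offsets persist).** Let $(v,Y)$ follow (4), driven by the letters of the chain, from any initial value in $V^m\times\mathbb R$. The following hold with constants independent of that value.

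(i) There is $L$ such that, with probability at least $c$, for all $k\ge L$,
$$|Y(k)|\ge\frac{\|v(0)\|}{4n}\qquad\text{and}\qquad|Y(k)-Y(0)|\le2\|v(0)\|.$$

(ii) For each $k\ge1$, except with probability $Ce^{-ck}$,
$$|Y(k)+\Phi(v(k))|\ge e^{-Ck}\big(|Y(0)|+\|v(0)\|\big).$$

*Proof.* The norm $\|v\|$ never increases. Lemma 1 gives
$$\mathbb E\|v(L_0)\|\le(1-c_0)\|v(0)\|,\qquad c_0=p_*^{L_0}(1-q).\tag{5}$$
Hence $\mathbb E\sum_k\|v(k)\|\le(L_0/c_0)\|v(0)\|$.

(i) Choose $j,i$ with $|v_i^j(0)|\ge\|v(0)\|/n$. Consider two rules for the first $L$ steps. The first always uses $F$, and leaves $Y$ unchanged. The second uses $\{i\}$ at the first event of resource $j$ and $F$ otherwise, and adds $v_i^j(0)$ to $Y$. One of them gives $|Y(L)|\ge\|v(0)\|/(2n)$.

Under either rule $\|v(L)\|\le q^{\lfloor L/L_0\rfloor-1}\|v(0)\|$. For large $L$, the expected total variation of $Y$ after step $L$ is therefore at most $\|v(0)\|/(8n)$. Markov's inequality proves (i) with $c=p_*^L/2$.

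(ii) We may assume that the initial value is non-zero. Let $U=\min\{1,G\|v\|/|Y|\}$, with $U=1$ when $Y=0$. Choose $G>L_0$ so large that
$$\frac{1-c_0}{1-L_0/G}\le1-\frac{c_0}2,\qquad|\Phi(v)|\le\frac G2\|v\|.$$
If $U(0)<1$, then $|Y(L_0)|\ge(1-L_0/G)|Y(0)|$, so (5) gives $\mathbb EU(L_0)\le(1-c_0/2)U(0)$. Since $U\le1$, it follows that $U$ is a supermartingale along multiples of $L_0$.

If $U(0)=1$, then $v(0)\neq0$. By (i) and (5), there is a fixed multiple $L_1$ of $L_0$ for which $U(L_1)\le1/2$ with probability bounded below. Thus $\mathbb EU(L_1)\le(1-c)U(0)$ in both cases. Iterating from step $k\bmod L_1$ gives $\mathbb P(U(k)=1)\le Ce^{-ck}$.

When $U<1$ we have $|Y+\Phi(v)|\ge|Y|/2\ge(|Y|+\|v\|)/4$. Finally, (4) is a finite family of invertible linear maps, so $k$ steps shrink $|Y|+\|v\|$ by a factor of at most $e^{Ck}$. ∎

### 5.2 Non-concentration

**Definition 2 (Non-concentration).** Resource $j$ is non-concentrating if there is an integer $\kappa$ such that, for all large integers $s$,
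$$\mathbb P_z\big(\|x^j(k)-x^*\|\le e^{-s^\kappa}\big)\le e^{-s}\qquad(z\in\mathcal Z,\ x^*\in\Sigma,\ k\ge s^2).\tag{6}$$

By the Markov property, for each $s$ it is enough to prove this bound at one value of $k\le s^2$. Assumption 2 is used only to obtain (6).

**Lemma 4 (Long windows).** There is $T_0$ such that every resource is non-concentrating when $T\ge T_0$.

*Proof.* Constants in this proof do not depend on $T$. We first treat independent back-off sets, by a standard argument for self-similar measures (see [13]).

Let $B_1,B_2,\dots$ be independent, with laws $\nu_1,\nu_2,\dots$ whose entries are at least $p_*$. Fix $x\in\Sigma$. Let $Q_l(\delta)$ be the supremum of the probabilities that $A_{B_l}\cdots A_{B_1}x$ lies in a ball of radius $\delta$ in the hyperplane $\mathbf e^\top x=1$.

Since $A_{\{1\}}x^F\ne x^F$, there are $L$ and $\rho>0$ such that $A_F^L\Sigma$ and $A_{\{1\}}A_F^{L-1}\Sigma$ are more than $2\rho$ apart. A ball of radius $\delta\le\rho$ misses one of these sets. Conditioning on the last $L$ back-off sets gives $Q_{l+L}(\delta)\le(1-p_*^L)Q_l(q_0^{-L}\delta)$. Hence
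$$Q_l(\rho q_0^l)\le(1-p_*^L)^{\lfloor l/L\rfloor}.\tag{7}$$

Now let $p_1,p_2,\dots$ be the laws actually used at the successive events of resource $j$ during the first $k$ steps. Each step changes one average by at most $2/T$. In the metric $\max_B|\log p(B)-\log p'(B)|$, the path $p_1,p_2,\dots$ therefore has length at most $Ck/T$.

Fix $\epsilon>0$ and a finite $\epsilon$-net $\mathcal N$ of the laws with entries at least $p_*$. We approximate $p_i$ within $2\epsilon$ by $\nu_i\in\mathcal N$, moving to a nearest net point only when the error would exceed $2\epsilon$. This requires at most $Ck/(\epsilon T)$ changes. If $T$ is large in terms of $\epsilon$, at most $|\mathcal N|e^{\epsilon k}$ sequences in $\mathcal N^k$ have so few changes.

Fix such a sequence, a number $l\le k$, and sets $B_1,\dots,B_l$. Consider the event that these are the first $l$ back-off sets of resource $j$ and that $p_i\le e^{2\epsilon}\nu_i$ for all $i\le l$. By successive conditioning, its probability is at most $e^{2\epsilon k}\prod_i\nu_i(B_i)$. Sum over sequences and over $l\ge ck$, and use Lemma 1 and (7). This gives
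$$\mathbb P_z\big(\|x^j(k)-x^*\|\le\rho q_0^k\big)\le Ce^{-ck}+k|\mathcal N|e^{3\epsilon k}(1-p_*^L)^{ck/L-1}.$$
Choose $\epsilon$ so that the right side decays exponentially, and then choose $T_0$. Taking $k=s^2$ gives (6) with $\kappa=3$. ∎

For short windows we use arithmetic. Fix a resource and let $\mathbb K\subset\mathbb R$ be the field generated by its $a_i$ and $\beta_i$. A number has *size $r$* if it is the value at $(a,\beta)$ of an integer polynomial of size $r$.

Recall that an absolute value is non-archimedean if $|y+y'|_*\le\max\{|y|_*,|y'|_*\}$. Equality holds when $|y|_*\ne|y'|_*$. Put $\|x\|_*=\max_i|x_i|_*$. This is at least 1 on $\mathbb K_1=\{x\in\mathbb K^n:\mathbf e^\top x=1\}$.

**Lemma 5 (Arithmetic growth).** Under (B) or (C), the field $\mathbb K$ has a non-archimedean absolute value with the following properties.

(i) Every non-zero number $y$ of size $r\ge1$ satisfies $|y|\ge\exp(-Cr^C)$ and $e^{-Cr}\le|y|_*\le e^{Cr}$.

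(ii) Let $M(k)$ be the product of the matrices applied to the resource in the first $k$ steps. There is $c_1>0$ such that, for all $z\in\mathcal Z$ and $u\in\mathbb K_1$,
$$\mathbb P_z\big(\|M(k)u\|_*\le e^{c_1k}\big)\le Ce^{-ck}.$$

*Proof.* Under (B), $\mathbb K=\mathbb Q$, and we use the absolute value attached to a prime dividing $b$. A number of size $r$ has numerator and denominator at most $e^{Cr}$ in modulus, which gives (i).

Under (C), $\mathbb K$ is the field of rational functions in $\omega$. For a non-zero polynomial $Q$ put $|Q|_*=2^{\deg Q}$, where the degree is taken in the $\beta$ variables only, and extend to quotients. Then (i) follows from Definition 1, after substituting $a_i=1/n$ or $a_n=1-\sum_{i<n}a_i$.

For (ii), we show that there is $\rho<1$ with
$$\sum_Bp^j_B(\xi)\frac{\|x\|_*}{\|A_Bx\|_*}\le\rho\qquad(x\in\mathbb K_1,\ \xi\in\Xi).\tag{8}$$
In both cases $|\beta_i|_*\ge2$. Thus $\|D_Bx\|_*\ge\|x\|_*$, and $\|D_Bx\|_*\ge2\|x\|_*$ if $B$ contains an index maximising $|x_i|_*$. With $x'=A_Bx$, the equation $\mathbf e^\top x=1$ gives
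$$D_Bx=x'-\frac{\sum_ix_i'/d_i-1}{S_B}\,a,\qquad S_B=\sum_i\frac{a_i}{d_i}.\tag{9}$$

Under (C), $|a_i|_*=1$, $|S_B|_*=1$ for $B\ne F$, and $|S_F|_*=1/2$. So (9) gives $\|D_Bx\|_*\le\|x'\|_*$ for $B\ne F$, and $2\|x\|_*=\|D_Fx\|_*\le2\|x'\|_*$ for $B=F$. The norm therefore never decreases, and it at least doubles for a suitable singleton $B$. This proves (8) with $\rho=1-p_*/2$.

Under (B), write the decrease factor as $b'/b$ in lowest terms. Then $b'nS_B$ is a positive integer at most $nb$, so $|nS_B|_*\ge1/(nb)$. Since $a=\mathbf e/n$, (9) gives $\|x\|_*\le nb\|x'\|_*$ for every $B$.

Also $x_i'-x_l'=d_ix_i-d_lx_l$. Hence $\|x'\|_*\ge\|D_Bx\|_*$ unless all the numbers $|d_ix_i|_*$ are equal. For given $x$, at most two sets $B$ make them equal, because $d_1$ then determines the other $d_i$. Each set has probability at most $(1-\lambda_*)^n$. This proves (8) with
$$\rho=1-\lambda_*/2+2nb(1-\lambda_*)^n<1.$$

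Let $l(k)$ count the events of the resource in the first $k$ steps. By (8), $\rho^{-l(k)}/\|M(k)u\|_*$ is a supermartingale whose initial value is at most 1. Markov's inequality and Lemma 1 give (ii). ∎

**Lemma 6 (Arbitrary windows).** A resource satisfying (B) or (C) is non-concentrating for every $T\geq1$.

*Proof.* Fix $x^*\in\Sigma$ and a large $k$. Put $\delta=\exp(-k^{\kappa_1})$, where $\kappa_1$ is a sufficiently large fixed integer. For $x\in\Sigma$ and $1\le r\le k$, let $\mathcal M_r(x)$ be the set of products $M$ of at most $r$ matrices $A_B$ such that $\|Mx-x^*\|\le\delta$. When this set is non-empty, define the subspace
$$W_r(x)=\{y\in\mathbb K^n:\ M^{-1}y\text{ is the same for all }M\in\mathcal M_r(x)\}.$$

We claim that $W_r(x)$ contains some $y\in\mathbb K_1$ with $\|y\|_*\le e^{C_0r}$. Among the rows of the matrices $M-M'$, for $M,M'\in\mathcal M_r(x)$, choose a basis $\ell_1,\dots,\ell_h$ of their span. Then $|\ell_ix|\le2\delta$. All minors formed from these rows and $\mathbf e^\top$ have size $Cr$ and modulus at most $n!$.

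If $\mathbf e^\top=\sum_i\chi_i\ell_i$, then Cramer's rule and Lemma 5(i) give $|\chi_i|\le\exp(Ck^C)$. This would imply $1=\mathbf e^\top x\le2\delta\sum_i|\chi_i|<1$. So $\mathbf e^\top,\ell_1,\dots,\ell_h$ are independent. Solve $\mathbf e^\top u=1$ and $\ell_iu=0$ by Cramer's rule, setting free coordinates to zero. Lemma 5(i) gives $\|u\|_*\le e^{Cr}$. The vector $y=Mu$, for any $M\in\mathcal M_r(x)$, proves the claim.

Choose an integer $G\ge\max\{2,C_0/c_1\}$. Put $r_i=G^ir_0$ for $0\le i\le n$, and take $k=r_n$. Write $X_i=x^j(k-r_i)$ and $W_i=W_{r_i}(X_i)$.

Suppose that $\|x^j(k)-x^*\|\le\delta$. Then all the $W_i$ are defined. We have $X_{i-1}=M_iX_i$ for a product $M_i$ of at most $r_i-r_{i-1}$ matrices, so $\mathcal M_{r_{i-1}}(X_{i-1})M_i\subseteq\mathcal M_{r_i}(X_i)$. Consequently
$$W_0\supseteq W_1\supseteq\dots\supseteq W_n\ne\{0\},$$
and $W_i=W_{i-1}$ for some $i\ge1$. For this $i$, the claim shows that
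$$W_i\text{ contains some }y\in\mathbb K_1\text{ with }\|y\|_*\le e^{c_1r_i}.\tag{10}$$

For fixed $i$, whether (10) holds is known at step $k-r_i$. If it holds, choose such a $y$, and let $u\in\mathbb K_1$ be the common value of $M^{-1}y$. To end within $\delta$ of $x^*$, the product over the remaining $r_i$ steps must map $u$ to $y$. By Lemma 5(ii), this has conditional probability at most $Ce^{-cr_i}$.

Summing over $i$ gives $\mathbb P_z(\|x^j(k)-x^*\|\le\delta)\le Ce^{-cr_0}$. Taking $r_0=\lfloor s^2/G^n\rfloor$ gives (6) with $\kappa=2\kappa_1$. ∎

From now on Assumption 2 is in force, so every resource is non-concentrating. We next show that the chain rarely comes close to its discontinuities.

**Lemma 7 (Nearly simultaneous events).** There is an integer $\kappa\ge4$ such that, for all large $s$, (6) holds for every resource and
$$\mathbb P_z\big(\operatorname{gap}(Z(k))\le e^{-s^\kappa}\big)\le e^{-s}\qquad(z\in\mathcal Z,\ k\ge s^3).\tag{11}$$

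*Proof.* Choose $\kappa\ge4$ so that (6) holds with exponent $\kappa-1$ for all resources. Put $\eta=e^{-s^\kappa}$ and fix $j\ne l$.

After a word $w$, the difference $\theta^j-\theta^l$ is an affine function of the initial triple $(x^j,x^l,\theta^j-\theta^l)$. Let $\ell_w$ be its linear part, a functional on $V\times V\times\mathbb R$. Use (3) with $R=\mathbf e_j-\mathbf e_l$, and let $h$ be a sufficiently large fixed multiple of $s$. By Lemma 3(ii), for every starting state and every vector $u$, the word $w$ formed by the next $h$ letters satisfies
$$|\ell_w(u)|\ge e^{-Cs}|u|\tag{12}$$
except with probability $e^{-2s}$.

Let $\mathcal W(z)$ be the set of words of length $h$ that take $z$ to a point with $|\theta^j-\theta^l|\le\eta$. Call $z$ *bad* if $\mathbb P_z(\mathcal W(z))>e^{-2s}$. If $z$ is bad, then for each $u$ some word in $\mathcal W(z)$ satisfies (12). In particular, the functionals of these words span the dual space.

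Choose $2n-1$ words $w_i\in\mathcal W(z)$ whose functionals have the largest possible absolute determinant. By Cramer's rule, every $\ell_w$ with $w\in\mathcal W(z)$ is a combination of the $\ell_{w_i}$ with coefficients in $[-1,1]$. Hence
$$\sum_i|\ell_{w_i}(u)|\ge e^{-Cs}|u|\qquad\text{for all }u.$$
Two bad states with the same chosen words therefore have triples within $4n\eta e^{Cs}$ of each other.

There are at most $e^{Cs}$ choices of words. So, for a fixed integer $C_2$, the $x^j$-components of all bad states lie in $e^{C_2s}$ balls of radius $\eta e^{C_2s}$. Apply (6) with exponent $\kappa-1$ and with $(C_2+2)s$ in place of $s$. It shows that $Z(k-h)$ is bad with probability at most $e^{-2s}$. Hence $|\theta^j(k)-\theta^l(k)|\le\eta$ has probability at most $2e^{-2s}$. Sum over the pairs $j,l$. ∎

### 5.3 Cancellation and coupling

For a large integer $s$, define
$$\eta=e^{-s^\kappa},\qquad \delta_i=\delta_i(s)=\exp\big(-s^{\kappa^2+\kappa+i}\big)\quad(0\le i\le4),\qquad N=s^{\kappa^2+\kappa+5}.$$
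For large $s$, each term of the list
$$N^{-1},\ e^{-s},\ \eta,\ \delta_0,\ \delta_1,\ \delta_2,\ \delta_3,\ \delta_4,\ e^{-cN}$$
is smaller than any fixed power of the preceding term.

A *random grid* divides $\mathbb R^{nm(T+1)}\times H$ into boxes. They have side $\delta_4$ in the $\xi$ coordinates and side $\eta^2$ in orthonormal coordinates on $H$. The grid is shifted uniformly at random, independently of everything else. Let $[z]$ be the box containing $z$; note that it determines the grid. For fixed points $z,z'$,
$$\mathbb P([z]\ne[z'])\le C\|\xi-\xi'\|/\delta_4+C|\theta-\theta'|/\eta^2.\tag{13}$$

The next lemma says that the box does not predict the fine position of the clocks.

**Lemma 8 (Cancellation).** There is $c>0$ such that, for all large $s$, all $z\in\mathcal Z$, and all $R\in H$ with $1/\delta_1\le|R|\le1/\delta_4$,
$$\mathbb E_z\Big|\,\mathbb E_z\big(e^{\mathrm i\langle R,\theta(2N)\rangle}\ \big|\ [Z(2N)]\big)\Big|\le1-c.$$

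*Proof.* We construct a second state with the same law as $Z(2N)$ that often has the same box but a different phase. All $o(1)$ terms are uniform in $z$ and $R$.

Partition $\mathcal Z$ into at most $\eta^{-C}$ cells of diameter at most $\eta^3$. Let $Z'(N)$ be a conditionally independent copy of $Z(N)$, given its cell. Choose $j$ with $|R_j|\ge|R|/\sqrt m$. Apply (6) with $s^{\kappa+1}$ in place of $s$ and sum over the cells. This gives
$$\mathbb P\big(\|x^j(N)-x'^j(N)\|\le\delta_0\big)\le\eta^{-C}\exp(-s^{\kappa+1})=o(1).\tag{14}$$

Continue $Z$, and let $\hat Z$ be the shadow of $Z'(N)$. Under any common word of length at most $N$, the two points stay within $CN\eta^3$ of each other. By Lemma 2 and (11), we can continue $Z'$ as a copy of the chain so that $Z'(2N)=\hat Z(2N)$, except with probability $CN^2\eta^3+Ne^{-s}=o(1)$. By Lemma 1 and (13), $[Z(2N)]=[Z'(2N)]$ with probability $1-o(1)$.

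Define $(v,Y)$ by (3). Outside the event in (14), we have $1<c\delta_0/\delta_1\le\|v(N)\|\le C/\delta_4$. Let $\sigma$ be the first step after $N$ at which $\|v\|\le1$. Then $q_0\le\|v(\sigma)\|\le1$. By Lemma 1, with probability $1-o(1)$ we have $\sigma\le3N/2$ and $\|v(2N)\|=o(1)$.

Subtract a multiple of $2\pi$ from $Y$ so that $|Y(\sigma)|\le\pi$, and apply Lemma 3(i) at step $\sigma$. With probability bounded below,
$$q_0/(4n)\le|Y(2N)|\le\pi+2.$$
Put $X=e^{\mathrm i\langle R,\theta(2N)\rangle}$ and $X'=e^{\mathrm i\langle R,\theta'(2N)\rangle}$. Since $\pi+2<2\pi$, we have shown that
$$\mathbb E\big(|X-X'|^2\,;\ [Z(2N)]=[Z'(2N)]\big)\ge c.$$

Let $\Delta_0$ be the left side in the statement of the lemma. Let $\psi$ be the function of the box that has modulus one and the same argument as the conditional expectation of $X$. Then $\mathbb E|X-\psi([Z(2N)])|^2=2-2\Delta_0$, and the same holds for the primed copy. The triangle inequality gives $c\le8(1-\Delta_0)$. ∎

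Put $K_s=2N(N+1)$, and define the set of *good* states
$$\mathcal G_s=\Big\{z\in\mathcal Z:\ \mathbb P_z\Big(\min_{k<s^3}\operatorname{gap}(Z(k))\le\eta\Big)\le e^{-s/2}\Big\}.$$
For large $s$, (11) and Markov's inequality give
$$\mathbb P_z\Big(\min_{k<K_s}\operatorname{gap}(Z(k))\le\eta\Big)\le2e^{-s/2}\qquad(z\in\mathcal G_s),\tag{15}$$
$$\mathbb P_z\big(Z(K_s)\notin\mathcal G_{s+1}\big)\le(s+1)^3e^{-s/2}\qquad(z\in\mathcal Z).\tag{16}$$

The following proposition takes the place of average contraction.

**Proposition 1 (Coupling at a finer scale).** Let $s$ be large, $z\in\mathcal G_s$, $z'\in\mathcal Z$ and $\operatorname{dist}(z,z')\le\delta_2(s)$. The states reached after $K_s$ steps from $z$ and $z'$ can be coupled so that, with probability at least $1-e^{-s/3}$,
$$Z(K_s)\in\mathcal G_{s+1}\qquad\text{and}\qquad\operatorname{dist}\big(Z(K_s),Z'(K_s)\big)\le\delta_2(s+1).$$

*Proof.* *Step 1: a rounded process.* Start at $z$ and run blocks $0,1,\dots,N$, each consisting of $2N$ steps of the chain. After each block, draw a fresh grid and replace the state by the point of $\mathcal Z$ nearest, in Euclidean distance, to the centre of its box. Since $\Xi$ and $\Theta$ are convex, this moves $\xi$ by at most $C\delta_4$ and $\theta$ by at most $C\eta^2$.

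Let $\zeta_i$ be the value of $\theta$ before the rounding after block $i$, minus its value afterwards. Let $(\tilde\xi,\tilde\theta)$ be the final state, and let $w$ be the word of all $K_s$ letters.

By Lemma 1(ii), the rounded state is always within $CN\eta^2+CK_sN\delta_4\le\eta/2$ of the image of $z$ under the letters used so far. The corresponding bound for the chain started at $z'$ is $CK_s\delta_2\le\eta/2$. Apply Lemma 2, conditionally on the grids, and use (15). The word $w$ and the words of the two true chains then have laws within $Ce^{-s/2}$ of each other in total variation. It therefore suffices to couple $g_wz$ with $g_{w'}z'$, where $w'$ has the same law as $w$.

*Step 2: a sum of independent offsets.* Let $\Delta$ be the $\theta$-component of the image of $z'$ under block 0, minus that of $z$. Then $|\Delta|\le CN\delta_2$. Put $S=\zeta_1+\dots+\zeta_N$.

Except with probability $Ce^{-cN}$, block 0 reduces the $\xi$-distance between these images to $Ce^{-cN}$. In that case Lemma 1(ii) gives
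$$\operatorname{dist}\big(g_wz,\ (\tilde\xi,\tilde\theta+\zeta_0+S)\big)\le\delta_3,\qquad \operatorname{dist}\big(g_wz',\ (\tilde\xi,\tilde\theta+\zeta_0+S+\Delta)\big)\le\delta_3,\tag{17}$$
since both errors are at most $CK_s(N\delta_4+e^{-cN})$.

Let $\mathcal S$ be the $\sigma$-field generated by block 0 and by the boxes at the ends of all blocks. It determines $\tilde\xi,\tilde\theta,\zeta_0$ and $\Delta$. Each box determines the starting state of the next block. So, given $\mathcal S$, blocks $1,\dots,N$ are independent, and each is a run of the chain conditioned to end in its box.

Let $\mu$ be the conditional law of $S$ given $\mathcal S$. The modulus of its Fourier transform is a product of $N$ factors, one for each block. By Lemma 8, each factor has mean at most $1-c$ given the earlier boxes. Therefore
$$\mathbb E|\hat\mu(R)|\le(1-c)^N\qquad(1/\delta_1\le|R|\le1/\delta_4).\tag{18}$$

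*Step 3: absorbing the shift.* Fix a smooth probability density $\varphi$ supported in the unit ball of $H$. Let $h$ be the density of $S+\delta_3U$ given $\mathcal S$, where $U$ is independent with density $\varphi$. Both $h$ and $h(\cdot-\Delta)$ are supported in the unit ball. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|h-h(\cdot-\Delta)\|_{L^1}^2\le C\int_H|\hat\mu(R)|^2\,|\hat\varphi(\delta_3R)|^2\,\big|1-e^{\mathrm i\langle R,\Delta\rangle}\big|^2\,dR.$$

Split the integral at $|R|=1/\delta_1$ and $|R|=1/\delta_4$. In the first range use $|1-e^{\mathrm i\langle R,\Delta\rangle}|\le|R||\Delta|$. In the second use (18). In the third use $1\le\delta_4^2|R|^2$ and the smoothness of $\varphi$. Since $\dim H=m-1$, we obtain
$$\mathbb E\|h-h(\cdot-\Delta)\|_{L^1}^2\le C\big(\delta_1^{-m-1}N^2\delta_2^2+\delta_4^{-m}(1-c)^N+\delta_3^{-m-1}\delta_4^2\big)\le\delta_2 .$$

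Give $w$ and $w'$ the same block 0 and the same boxes. Given $\mathcal S$, couple $S+\delta_3U$ maximally with $S'+\delta_3U'+\Delta$. Then sample each word conditionally on its sum. Except with probability $\sqrt{\delta_2}$, we have $|S-S'-\Delta|\le2\delta_3$. By (17),
$$\operatorname{dist}(g_wz,g_{w'}z')\le4\delta_3(s)\le\delta_2(s+1).$$
All the exceptional probabilities, including (16), sum to less than $e^{-s/3}$ for large $s$. ∎

It remains to bring two arbitrary states close enough to use Proposition 1.

**Lemma 9 (Steering).** For every large $s$ there is $k_0$ with the following property. From any two initial states, independent copies of the chain satisfy $Z(k_0)\in\mathcal G_s$ and $\operatorname{dist}(Z(k_0),Z'(k_0))\le\delta_2(s)$ with probability at least $p_*^{2k_0}$.

*Proof.* Let $\xi^F$ be the point of $\Xi$ in which every allocation of each resource equals that resource's $x^F$. Consider the open set of $\theta\in H$ with $\max_j\theta^j-\min_j\theta^j<\tau_{\min}/2$. For one word $w$, the condition $\operatorname{gap}(g_w(\xi^F,\theta))\le2\eta$ excludes a subset of volume at most $C\eta$. There are at most $e^{Cs^3}$ words of length less than $s^3$, and $\kappa\ge4$. So some $\theta^\circ$ is excluded by none of them.

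By continuity of the maps $g_w$, a neighbourhood of $(\xi^F,\theta^\circ)$ in $\mathcal Z$ lies in $\mathcal G_s$. We take its diameter to be at most $\delta_2(s)$, and we show that it can be reached from every state in a common number of steps.

Consider one resource. The matrix $A_{\{1\}}$ multiplies $x_1$ by $\rho=\beta_1+a_1(1-\beta_1)<1$. Fix $l$, and put $h=x_1^F\rho^l$ and $M=\lceil1/h\rceil$. For integers $i\ge0$ and $0\le i'\le M$, use $L+i$ full back-offs followed by $M$ groups. Each group consists of $l$ or $l+1$ copies of $\{1\}$, followed by $L$ copies of $F$. Exactly $i'$ groups are of the longer kind.

Let $L\to\infty$. The final stored allocations tend to $x^F$. By (2), the duration of the sequence, started from an allocation $x$, is
$$t_L-\Psi\phi(x)+\Psi(i+i'h)+o(1),$$
where $t_L$ does not depend on $x,i,i'$ and the error is uniform in them. Choose $l$ large and then $L$ large. Every sufficiently large duration is then attained to any prescribed accuracy, from every $x$.

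Take the time origin so that initially $t^j=\theta^j$, and fix a large $t$. For each resource choose such a sequence, so that its next event time ends up close to $t+\theta^{\circ j}$. These final times differ by less than $\tau_{\min}$, and each sequence ends with $F$. Hence all the prescribed events occur before any further event, and the resulting state lies in the chosen neighbourhood.

The total number of steps is bounded uniformly over initial states. We make it equal to a common $k_0$ by prefixing empty back-off sets, which change neither $x^j$ nor $t^j$. Each copy follows its prescription with probability at least $p_*^{k_0}$. ∎

### 5.4 The invariant measure

**Theorem 1 (Unique ergodicity and mixing).** Under Assumptions 1 and 2, the chain has a unique invariant probability measure $\pi^T$ on $\mathcal Z$, and $\pi^T(\operatorname{gap}=0)=0$. There are $\gamma,c,C>0$ such that the following hold for every $z\in\mathcal Z$ and every 1-Lipschitz $f:\mathcal Z\to\mathbb R$. Write $S_k=\sum_{l<k}\big(f(Z(l))-\pi^T(f)\big)$.

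(i) For all $k$, $\ |\mathbb E_zf(Z(k))-\pi^T(f)|\le C\exp(-k^\gamma)$.

(ii) For all $k\geq1$ and $t>0$, $\ \mathbb P_z(|S_k|>kt)\le Ce^{-ckt^2}$. The empirical measures of the chain converge weakly to $\pi^T$, almost surely.

(iii) $S_k/\sqrt k$ converges in law to a centred normal distribution, possibly degenerate, whose variance does not depend on $z$.

(iv) If the agents' probabilities are perturbed by at most $\epsilon$, in any way that depends on the past, then $\limsup_k|S_k|/k\le C\epsilon$ almost surely.

*Proof.* (i) Fix a large $s_0$ with $\sum_{s\ge s_0}e^{-s/3}\le1/2$. We couple the chains from $z$ and $z'$ by repeated *attempts*. An attempt begins with the steering stage of Lemma 9 for $s_0$. If this succeeds, it continues with Proposition 1 at stages $s=s_0,s_0+1,\dots$. At the first failure a new attempt begins.

Given the past, an attempt lasts forever with probability at least $p_*^{2k_0}/2$. It fails at a stage $s\ge l$ with probability at most $Ce^{-l/3}$. So, except with probability $Ce^{-cl}$, one of the first $l$ attempts lasts forever and all earlier ones fail before stage $l$. The lengths $K_s$ are polynomial in $s$. Hence there is $C_1$ such that, on this event and for large $l$, every step $k\ge l^{C_1}$ lies in a stage $s\ge l$.

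Let $\sigma$ be the last stage boundary not exceeding $k$. The length of a stage is known when it starts, and each copy has the correct conditional law during it. Thus
$$P^kf(z)=\mathbb E\big(P^{k-\sigma}f(Z(\sigma))\big),$$
and likewise for $z'$. On the event above, $Z(\sigma)\in\mathcal G_s$, the two states are within $\delta_2(s)$, and $k-\sigma<K_s$. Lemma 1(ii), Lemma 2 and (15) then give
$$|P^{k-\sigma}f(Z(\sigma))-P^{k-\sigma}f(Z'(\sigma))|\le Ce^{-s/2}.$$
Taking $l=\lfloor k^{1/C_1}\rfloor$ and $\gamma<1/C_1$, we obtain
$$\sup P^kf-\inf P^kf\le C\exp(-k^\gamma).$$

The intervals $[\inf P^kf,\sup P^kf]$ are nested, so $P^kf$ converges uniformly to a constant at this rate. Lipschitz functions are dense in the continuous functions on the compact space $\mathcal Z$. Therefore all the laws $P^k(z,\cdot)$ converge weakly to one probability measure $\pi^T$, and (i) holds.

Since $P$ need not preserve continuity, invariance requires an argument. Applying (11) to the open sets $\{\operatorname{gap}<e^{-s^\kappa}\}$ gives $\pi^T(\operatorname{gap}=0)=0$. The function $Pf$ is bounded and is continuous wherever the gap is positive. Hence $\pi^T(Pf)=\lim_kP^{k+1}f(z)=\pi^T(f)$. Any invariant measure $\pi'$ satisfies $\pi'(f)=\pi'(P^kf)\to\pi^T(f)$, which proves uniqueness.

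(ii) We use the standard martingale decomposition. By (i), the series $u=\sum_{k\ge0}(P^kf-\pi^T(f))$ converges uniformly. It satisfies $|u|\le C$ and $u-Pu=f-\pi^T(f)$. Thus
$$S_k=u(Z(0))-u(Z(k))+\sum_{l<k}\big(u(Z(l+1))-Pu(Z(l))\big).\tag{19}$$
The last sum is a martingale with bounded increments, so Azuma's inequality gives the bound. Apply the Borel–Cantelli lemma to a countable dense family of Lipschitz functions to obtain the convergence of empirical measures.

(iii) Let $\mathcal Z_0$ be the set of states from which the chain almost surely never has gap zero. It has full $\pi^T$-measure and contains the successors of each of its points. By induction, each $P^kf$ is continuous at every point of $\mathcal Z_0$. So are $u$ and the conditional variance $P(u^2)-(Pu)^2$.

By (ii), the averages of these conditional variances converge almost surely to their $\pi^T$-mean. A martingale with bounded increments, whose averaged conditional variances converge to a constant, is asymptotically normal with that variance [16, Corollary 3.1]. Apply this to (19).

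(iv) Identity (19) holds along every path. Under the perturbation, each term of its last sum has conditional mean at most $2n\epsilon\sup|u|$ in modulus. Subtract these means and apply Azuma's inequality and the Borel–Cantelli lemma again. ∎

The last result expresses the theorem in terms of the allocations themselves. Its first part is the ergodic property sought in [1].

**Corollary 1 (Ergodic property).** Under Assumptions 1 and 2, the following converge almost surely to constants that do not depend on the initial state:

(i) the average of $(\bar x^1,\dots,\bar x^m)$ over the first $k$ events;

(ii) the average allocation of each resource over its own first $k$ events;

(iii) the average over the time interval $[0,t]$ of any continuous function of all the instantaneous demands.

*Proof.* The window averages are linear functions of the state, which gives (i). For (ii), apply Theorem 1(ii) to $x^j1_{\{J=j\}}$ and $1_{\{J=j\}}$, which are continuous $\pi^T$-almost everywhere. Lemma 1 gives $\pi^T(J=j)>0$.

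For (iii), between consecutive events the demand vector of resource $j$ at time $t$ is $x^j-(t^j-t)\alpha^j$. So the length of such an interval, and the integral over it, are bounded functions of $Z(k)$ and the back-off set chosen at that step. They are continuous where the gap is positive. Subtracting their conditional means leaves bounded martingale differences, and Theorem 1(ii) applies to the means. The mean length is positive, because the gap is $\pi^T$-almost surely positive and $F$ has probability at least $p_*$. Take the ratio of the two limits. ∎

## 6 Conclusion

Multi-resource AIMD with finite averaging forgets its initial state without any synchronisation of the resources. Under Assumptions 1 and 2, it has a unique invariant measure and mixes at a stretched-exponential rate. Its time averages concentrate, are asymptotically normal, and are stable under errors in the back-off probabilities.

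For homogeneous resources, fix $m$, $\lambda_*$, $\Lambda$, the growth rates and rational decrease factors. Condition (B) covers every window for all large $n$, and condition (A) covers all long windows for each remaining $n$. Only finitely many pairs $(n,T)$ are left.

We have not proved the theorem when (A), (B) and (C) all fail. The one missing ingredient there is the non-concentration bound (6). We also leave open whether the mixing is exponential, and we make no claim about the distance between the stationary allocation and the social optimum.
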